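\documentclass[10pt,conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ee}{\mathrm{e}}

\title{The Exact Switching Margin for Convergence in Offloading Games with User-Specific Costs of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mobile users that selfishly choose access points and edge clouds can keep changing their choices forever. In this paper we consider users that switch only if this reduces their cost by more than a factor $\alpha$, and we determine which margins $\alpha$ guarantee convergence. We allow arbitrary user weights, arbitrary strategies of at most $h$ shared resources, and arbitrary user-specific monotone costs of degree at most $\nu$ in the loads. We show that all improvement paths of all such games are finite if and only if $\alpha\ge\theta_h^\nu$, where $\theta_1=2$ and $\theta_h=h^h/(h-1)^{h-1}<\ee h$ for $h\ge2$. For linear costs, with a choice among many access points and many clouds, the critical margin is thus exactly $4$. With a fixed larger margin, equal weights and best replies, a system of at most $K$ users makes $O(\log K)$ switches per arrival, amortized, however switches, arrivals and departures are interleaved. Coordination can gain only a constant factor: for linear costs, equal weights and $h\ge4$, finding an $\alpha$-approximate equilibrium is PPAD-hard whenever $1<\alpha<h-1$.
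\end{abstract}

\section{Introduction}
A task that is offloaded from a mobile device passes through several shared resources, such as an access point (AP), a backhaul link and an edge cloud. Users perceive the congestion on these resources differently. A user with a large input suffers mainly from a crowded AP, whereas a user with a long computation suffers mainly from a crowded cloud. Both add to the load of both.

The simplest way to allocate the resources is to let each user switch whenever she finds a cheaper option. Jo\v{s}ilo and D\'an~\cite{JD16} proved that this rule converges for colocated users and an elastic cloud, and they found that it can cycle once the cloud is congestible too. For that case they gave a coordinated algorithm, which inserts the users one by one and reaches a Nash equilibrium after a quadratic number of updates. Their algorithm is tailored to a single cloud, and it can follow a changing population provided that an equilibrium is restored after each arrival and departure.

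In this paper we ask whether the simple rule can be repaired, with no assumption on the order of the updates or on the pace of arrivals. The usual remedy for oscillation in wireless networks is hysteresis, so we let a user switch only if her cost falls by more than a factor $\alpha$. It is not evident that a margin independent of the number of users can suffice, since one switch may raise the costs of all other users. We study the question for weighted congestion games with user-specific costs, restricted by two parameters only: a strategy contains at most $h$ resources, and multiplying the loads by at most $\lambda\ge1$ multiplies a cost by at most $\lambda^\nu$. The answer involves the constants
\begin{equation}\label{eq:theta}
\theta_1=2,\qquad \theta_h=\frac{h^h}{(h-1)^{h-1}}\quad(h\ge2).
\end{equation}
Thus $\theta_2=4$, $\theta_3=27/4$, and $\theta_h<\ee h$ with $\theta_h/h\to\ee$.

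We make three contributions. First, we prove that the margin $\theta_h^\nu$ makes every improvement path finite. In particular, all these games have $\theta_h^\nu$-approximate pure equilibria. For a fixed larger margin, equal weights and best replies, the amortized number of switches per arrival is logarithmic in the number of users, even if the system is never given time to settle. Second, we prove that $\theta_h^\nu$ is the smallest such margin, for every $h$ and $\nu$. For linear costs and large $h$, a margin of $(\ee-o(1))h$ can fail under every order of updates. Third, we bound what a coordinator can achieve, for equal weights and $\nu=1$. If $h\ge4$, computing an $\alpha$-approximate equilibrium is PPAD-hard for $1<\alpha<h-1$. Unless PPAD is tractable, uncoordinated users therefore come within a factor $\ee+o(1)$ of the best polynomial time guarantee as $h$ grows. If $h=1$ and the system may settle between events, the margin needed for few switches per arrival drops from $2$ to the threshold $\sqrt2$.

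These margins are worst cases over the class of games. The upper bound $4$ applies to the single-cloud game of~\cite{JD16}, but our matching example uses many clouds.

Section~\ref{sec:model} describes the model. Sections~\ref{sec:large} and~\ref{sec:small} treat margins above and below the critical value, and Section~\ref{sec:coord} treats coordination. Section~\ref{sec:poa} bounds the inefficiency of the equilibria. We review earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Resource Model}
A finite set of mobile users (MUs) shares a finite set of resources. MU $k$ has a weight $w_k>0$ and a nonempty set $\mathfrak D_k$ of strategies. A strategy $d_k\in\mathfrak D_k$ is a set of at most $h$ resources, and the empty set stands for local computing. We impose no topology. In a strategy profile $\bd=(d_k)_k$ the load of resource $j$ is
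\[
n_j(\bd)=\sum_{k:\,j\in d_k}w_k .
\]
Unit weights model equal sharing, and general weights model proportional sharing.

\subsection{Cost Model}
For each $d\in\mathfrak D_k$, MU $k$ has a positive function $C_{k,d}$ of the loads of the resources in $d$. Her cost is $C_k(\bd)=C_{k,d_k}((n_j(\bd))_{j\in d_k})$. The costs have \emph{degree at most $\nu$}, for a real number $\nu>0$, if for all $\lambda\ge1$ and all vectors $x,y$ with entries at least $w_k$,
\begin{equation}\label{eq:degree}
y\le\lambda x\ \Longrightarrow\ C_{k,d}(y)\le\lambda^\nu C_{k,d}(x).
\end{equation}
Vectors are compared entry by entry, so $\lambda=1$ says that costs are monotone. Polynomials of degree at most $\nu$ with nonnegative coefficients satisfy~\eqref{eq:degree}, and so do maxima and norms of such polynomials. We call the costs \emph{linear} if $C_k(\bd)=\sum_{j\in d_k}a_{k,j}n_j(\bd)$ with $a_{k,j}\ge0$.

For example, an MU that offloads through AP $i$ to cloud $c$ may pay
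\begin{equation}\label{eq:twotier}
a_{k,i}\,n_i(\bd)+a_{k,c}\,n_c(\bd),
\end{equation}
and a constant for local computing. The first coefficient reflects her input size, link rate and transmit power, and the second her processing time at cloud $c$. Here $h=2$ and $\nu=1$. The non-elastic game of~\cite{JD16} is a special case with one cloud.

\subsection{Offloading Game with a Switching Margin}
We refer to a game of the above form as an \emph{$(h,\nu)$-game}.

\begin{definition}
Let $\alpha\ge1$. A change of MU $k$ from $d_k$ to $d_k'$ is an \emph{$\alpha$-improvement step} if
\[
\alpha\,C_k(d_k',d_{-k})<C_k(d_k,d_{-k}).
\]
It is a \emph{best reply} if $d_k'$ minimizes her cost given $d_{-k}$. An \emph{$\alpha$-improvement path} is a sequence of $\alpha$-improvement steps, each made by a single MU. A profile that admits no such step is an \emph{$\alpha$-approximate Nash equilibrium} ($\alpha$-NE).
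\end{definition}

To describe a changing population we use the following notion.

\begin{definition}
A \emph{history} is a finite sequence of events that starts from the empty system. An event is the arrival of a new MU with an arbitrary strategy, the departure of an MU, or an $\alpha$-improvement step in the game among the MUs present.
\end{definition}

An MU that returns, or whose parameters change, counts as a new MU. A finite improvement path gives a history in which all arrivals come first. Our aim is to find the margins $\alpha$ for which the number of steps can be bounded in all $(h,\nu)$-games.

\section{Improvement Paths in case of a Large Margin}\label{sec:large}
An MU can keep switching only if her cost keeps growing between her switches. A direct estimate shows that a step of MU $k$ raises the weighted sum of the logarithms of the other costs by at most $\nu hw_k$, which yields the margin $\ee^{\nu h}$. To obtain the exact margin we examine a history in hindsight, and blame each increase of an MU's cost on just one of her resources.

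We begin with an inequality for a single resource. A \emph{visit} $v$ brings a weight $w_v$ to the resource and later removes it. Entries and exits occur one at a time. Let $x_v$ be the load just after the entry of $v$, and $y_v$ the load just before its exit.

\begin{lemma}\label{lem:resource}
Consider finitely many visits to a resource that is empty at the beginning and at the end. Color the visits red or blue so that $y_v\ge x_v$ for every red visit. Then, for every $p\in(0,1)$ and $q=1-p$,
\[
\sum_{v\text{ red}}w_v\ln\frac{y_v}{x_v}\le
\sum_{v\text{ red}}w_v\ln\frac1p+\sum_{v\text{ blue}}w_v\ln\frac1q .
\]
\end{lemma}
\begin{proof}
Let $r$ and $b$ be the red and the blue weight currently on the resource, and let $n=r+b$. With $f(x)=x\ln x-x$ and $f(0)=0$, define
\[
\Psi(r,b)=\begin{cases}
f(r)-b\ln q,& r\ge pn,\\
f(n)-f(b)+r\ln p,& r\le pn.
\end{cases}
\]
On the line $r=pn$, $b=qn$ both expressions equal $f(pn)-qn\ln q$, so $\Psi$ is continuous. Away from the origin,
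\[
\frac{\partial\Psi}{\partial r}=\ln\max\{r,pn\},\qquad
\frac{\partial\Psi}{\partial b}=\ln\frac{n}{\max\{b,qn\}}.
\]
The first derivative lies in $[\ln(pn),\ln n]$, and the second lies in $[0,\ln(1/q)]$.

The entry of a blue visit therefore raises $\Psi$ by at most $w_v\ln(1/q)$, and its exit does not raise $\Psi$. The entry of a red visit changes $\Psi$ by at most $\int_0^{w_v}\ln(x_v-t)\,dt$, and its exit changes $\Psi$ by at most $-\int_0^{w_v}\ln(p(y_v-t))\,dt$. The sum of these two changes is at most
\[
w_v\ln\frac1p-\int_0^{w_v}\ln\frac{y_v-t}{x_v-t}\,dt
\le w_v\ln\frac1p-w_v\ln\frac{y_v}{x_v},
\]
because $(y_v-t)/(x_v-t)\ge y_v/x_v$ for $0\le t<x_v\le y_v$. All changes of $\Psi$ add up to zero, which proves the lemma.
\end{proof}

We now apply the lemma to all resources at once.

\begin{theorem}\label{thm:upper}
Let $\alpha>\theta_h^\nu$ and $\epsilon=\ln(\alpha/\theta_h^\nu)$. Consider a history of an $(h,\nu)$-game in which MU $k$ makes $M_k$ steps.

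(i) If $\Delta_k$ is the ratio of the highest to the lowest cost of MU $k$ during the history, then
\[
\sum_k w_kM_k\le\frac1\epsilon\sum_kw_k\ln(\theta_h^\nu\Delta_k).
\]

(ii) If the total weight present never exceeds $W$, and the first step of each MU is a best reply, then
\[
\sum_kw_k(M_k-1)\le\frac\nu\epsilon\sum_kw_k\ln\frac{\theta_h^2W}{w_k}.
\]
\end{theorem}
\begin{proof}
Let the remaining MUs depart one by one at the end of the history. We regard a step as an exit from all old resources followed by an entry to all new ones, including any that the two strategies share. The steps of MU $k$ divide her time in the system into \emph{stays} $0,\dots,M_k$, and each stay consists of at most $h$ visits.

For stay $i$ of MU $k$, let $\lambda_{k,i}$ be the maximum of $1$ and the ratios $y_v/x_v$ of its visits. If $\lambda_{k,i}>1$, color one maximizing visit red. Color all other visits blue. Apply Lemma~\ref{lem:resource} to every resource, with $p=1/h$ if $h\ge2$ and $p=1/2$ if $h=1$. For $h\ge2$ we have $1/p\ge1/q$, so a stay of MU $k$ contributes at most
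\[
w_k\Big(\ln h+(h-1)\ln\frac h{h-1}\Big)=w_k\ln\theta_h
\]
to the right-hand sides. For $h=1$ it contributes at most $w_k\ln2$. Summing over the resources gives
\begin{equation}\label{eq:budget}
\sum_kw_k\sum_{i=0}^{M_k}\ln\lambda_{k,i}\le\ln\theta_h\sum_kw_k(M_k+1).
\end{equation}

Let $A_{k,i}$ be the cost of MU $k$ at the start of stay $i$. By~\eqref{eq:degree} her cost at its end is at most $\lambda_{k,i}^\nu A_{k,i}$, and hence
\begin{equation}\label{eq:step}
\alpha A_{k,i+1}\le\lambda_{k,i}^\nu A_{k,i}\qquad(0\le i<M_k).
\end{equation}
Multiplying these inequalities and using $\lambda_{k,M_k}\ge1$, we obtain
\[
\nu\sum_i\ln\lambda_{k,i}\ge M_k\ln\alpha-\ln\Delta_k .
\]
Together with~\eqref{eq:budget} this proves (i).

For (ii), let $M_k\ge1$. In her first step MU $k$ could have chosen the strategy of her last stay, at loads of at most $W$. At the start of the last stay the loads on that strategy are at least $w_k$. Hence $A_{k,1}\le(W/w_k)^\nu A_{k,M_k}$. Multiplying~\eqref{eq:step} over $i\ge1$ now gives
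\[
\nu\sum_i\ln\lambda_{k,i}\ge(M_k-1)\ln\alpha-\nu\ln\frac W{w_k},
\]
which also holds for $M_k=0$. Substitution into~\eqref{eq:budget} proves (ii).
\end{proof}

The theorem also settles the case of the critical margin itself.

\begin{corollary}\label{cor:fip}
If $\alpha\ge\theta_h^\nu$, then every $\alpha$-improvement path of an $(h,\nu)$-game is finite. In particular, the game has a $\theta_h^\nu$-NE.
\end{corollary}
\begin{proof}
The game has finitely many $\alpha$-improvement steps, and each satisfies a strict inequality. All of them are therefore $\alpha'$-improvement steps for some $\alpha'>\theta_h^\nu$. The ratios $\Delta_k$ are bounded independently of the path, so Theorem~\ref{thm:upper}(i) bounds its length.
\end{proof}

For unit weights, part (ii) gives a bound that depends neither on the number of resources nor on the cost coefficients.

\begin{corollary}\label{cor:time}
Let the weights be $1$, let $\epsilon=\ln(\alpha/\theta_h^\nu)>0$, and let the first step of each MU be a best reply. A history with $T$ arrivals and at most $K$ MUs present at a time has at most
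\[
T\Big(1+\frac\nu\epsilon\ln(\theta_h^2K)\Big)
\]
steps. For fixed $h$, $\nu$ and $\alpha$, a population of $K$ MUs thus reaches an $\alpha$-NE in $O(K\log K)$ steps, from any profile and in any order.
\end{corollary}

For instance, with the costs~\eqref{eq:twotier} and $\alpha=8$ there are at most $5+\log_2K$ steps per arrival on average.

\section{Improvement Paths in case of a Small Margin}\label{sec:small}
We next show that $\theta_h^\nu$ cannot be lowered. The \emph{ratio} of a change of strategy is the MU's cost before the change divided by her cost after it. Since costs are user-specific, only the geometric mean of her ratios matters.

\begin{lemma}\label{lem:balance}
Suppose that along a cycle of profiles an MU makes $L$ changes and adopts $L$ distinct strategies, with ratios $\rho_1,\dots,\rho_L$ of geometric mean $\beta$. Then her cost functions can be multiplied by positive constants, one per strategy, so that all her ratios equal $\beta$.
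\end{lemma}
\begin{proof}
Let $a_0=1$ and $a_i=a_{i-1}\rho_i/\beta$, so that $a_L=a_0$. Multiply the cost of the strategy adopted in change $i$ by $a_i$. The ratio of change $i$ becomes $\rho_ia_{i-1}/a_i=\beta$.
\end{proof}

In the following two examples each resource goes through four phases. MUs that are sensitive to it enter, indifferent MUs join them, the sensitive ones leave, and the indifferent ones leave. All weights are $1$, and $R\ge2$ is an integer.

\begin{example}\label{ex:ring}
Let $h\ge2$. The resources are the integers modulo $hR$, and resource $t$ belongs to tier $t\bmod h$. The set $S_t=\{t-h+1,\dots,t\}$ contains one resource of each tier. There are $h$ groups of $R$ MUs, indexed modulo $h$. A member of group $g$ has the strategies $S_t$ with $t\equiv g\pmod h$, and pays $n_t^\nu$ on $S_t$.

At the start of stage $t$ the groups occupy $S_{t-h},\dots,S_{t-1}$. Resource $t-h$ then carries all $hR$ MUs, and resource $t$ is empty. During the stage the members of group $t$ move one by one from $S_{t-h}$ to $S_t$. The MU in position $m$ of this order has the ratio
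\[
\Big(\frac{hR+1-m}{m}\Big)^{\nu}.
\]
After $hR$ stages the initial profile recurs, and every MU has adopted each of her $R$ strategies once. We rotate the order within each group so that every MU takes each position once. The geometric mean of her ratios is then $\binom{hR}{R}^{\nu/R}$.
\end{example}

\begin{example}\label{ex:single}
Let $h=1$. The resources are the integers modulo $3R$, and there are three groups of $R$ MUs, indexed modulo $3$. A member of group $g$ can use resource $t$ at cost $n_t^\nu$ if $t\equiv g$, and at cost $1$ if $t\equiv g+1\pmod 3$.

At the start of stage $t$, groups $t-1$ and $t$ are on resource $t$, and group $t+1$ is on resource $t+1$. First, group $t$ moves to resource $t+1$, and its $m$th member has the ratio $(2R+1-m)^\nu$. Then group $t-1$ moves to the empty resource $t+2$, and its $m$th member has the ratio $m^{-\nu}$. This yields the start of stage $t+1$.

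In $3R$ stages every MU makes $R$ changes of each kind and adopts $2R$ distinct strategies. We rotate the orders so that she takes each position once for each kind. The geometric mean of her ratios is $\binom{2R}{R}^{\nu/(2R)}$.
\end{example}

\begin{theorem}\label{thm:exact}
All $\alpha$-improvement paths of all $(h,\nu)$-games are finite if and only if $\alpha\ge\theta_h^\nu$. For smaller $\alpha$ there are cycles with unit weights, and with linear costs if $\nu=1$ and $h\ge2$.
\end{theorem}
\begin{proof}
Sufficiency is Corollary~\ref{cor:fip}. By Stirling's formula, the geometric means in the two examples tend to $\theta_h^\nu$ as $R\to\infty$. If $\alpha<\theta_h^\nu$, choose $R$ so that the mean exceeds $\alpha$, and apply Lemma~\ref{lem:balance} to every MU. Every change of the cycle becomes an $\alpha$-improvement step. The strategies of an MU in Example~\ref{ex:ring} are disjoint, so for $\nu=1$ the scaled costs are linear.
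\end{proof}

For $h=2$ the tiers of Example~\ref{ex:ring} are APs and clouds, and the two groups are MUs with large inputs and MUs with long computations. The cycle persists if further strategies are added, and if the zero coefficients are made slightly positive. The critical margin for the costs~\eqref{eq:twotier} is therefore exactly $4$.

These cycles rely on a particular order of steps, and the steps need not be best replies. For large $h$ both features can be removed at a negligible loss in the margin.

\begin{theorem}\label{thm:forced}
For every $\eta>0$ and all sufficiently large $h$ there are a margin $\alpha\ge(\ee-\eta)h$ and an $(h,1)$-game with unit weights and linear costs that has the following property. There is a cycle of profiles in each of which exactly one $\alpha$-improvement step is available, and this step leads to the next profile of the cycle.
\end{theorem}
\begin{proof}
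Fix $R\ge3$, and let
\[
G=2R+(R+2)^{R+1},\quad H=h-GR-1,\quad K=HR.
\]
Asymptotic notation refers to $h\to\infty$ with $R$ fixed. Take Example~\ref{ex:ring} with $H$ tiers and $\nu=1$. Repeat its cycle indefinitely and number the changes by integers $\tau$, with period $KR$. By \emph{time $\tau$} we mean the profile just before change $\tau$. In that change MU $k(\tau)$ adopts a strategy $\sigma_\tau$. Her previous and next changes, $\tau^-$ and $\tau^+$, are each between $K-R+1$ and $K+R-1$ changes away from $\tau$. For large $h$ we have $G\le K-R$, so $k(\tau-G),\dots,k(\tau)$ are distinct.

For each change $\tau$ of a period we add a resource, called lock $\tau$, to $\sigma_\tau$. For $i=1,\dots,G$ we also add it to every strategy of MU $k(\tau-i)$ except $\sigma_{\tau-i}$, and we call this MU its $i$th \emph{guard}. A strategy now has at most $H+1+GR=h$ resources. No guard is on lock $\tau$ at time $\tau$. Up to shifts by the period, the $i$th guard is off the lock only at times in
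\begin{equation}\label{eq:off}
(\tau-i,\ \tau-i+K+R).
\end{equation}

The \emph{base cost} of $\sigma_\tau$ is its cost in Example~\ref{ex:ring} plus twice the load of lock $\tau$. A change in position $m$ takes the MU from base cost $K+O(1)$ to base cost $m+2$, and no base cost ever exceeds $K+O(1)$. Let $\mu$ be the geometric mean of $3,\dots,R+2$, and let $\beta=K/\mu$. We scale the base costs by Lemma~\ref{lem:balance}. The resulting costs are linear, and every scheduled change has the ratio $(1+o(1))\beta$. Consecutive scaling constants of an MU have a quotient $(1+o(1))\mu/(m+2)$. For large $h$, any two of her constants are therefore within a factor $(R+2)^R$.

Consider an MU at time $u$. Let $\tau\ge u$ be her next scheduled change, $m$ its position, and $P$ her cost right after it. Her current cost is at most $(1+o(1))\beta P$. We claim that any unscheduled change gives her a cost of at least $\frac{R+3}{R+2}P$.

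Suppose first that she adopts $\sigma_\tau$ early, so $u=\tau-j$ with $1\le j<K+R$. By~\eqref{eq:off} and $KR\ge2K+2R$, the first $\min\{j,G\}$ guards are on lock $\tau$. If $j<m$, her stage is under way and her base cost is at least $(m-j)+2(j+1)$. If $j\ge m$, it is at least $1+2(m+1)$. Either way it is at least $m+3$ instead of $m+2$, as claimed.

Suppose next that she adopts a strategy $\sigma_\pi$ that is neither her current nor her next one. Then $u$ lies in no shift of $(\pi^-,\pi^+]$. For $2R\le i\le G$ this interval contains the interval~\eqref{eq:off} of the $i$th guard of lock $\pi$. At least $G-2R$ guards are thus on the lock, and her base cost is at least $2(R+2)^{R+1}$. After scaling, her cost is at least $2P$. This proves the claim.

For large $h$, the scheduled changes are consequently the only $\alpha$-improvement steps along the cycle for $\alpha=\frac{2R+5}{2R+6}\beta$. As $h\to\infty$ we have $\alpha/h\to\frac{2R+5}{2R+6}\cdot\frac R\mu$, and this limit tends to $\ee$ as $R\to\infty$.
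\end{proof}

A step that is the only available one is a best reply. From a profile on this cycle, neither best replies nor any deterministic or random order of updates can lead to an $\alpha$-NE.

\section{Equilibria in case of Coordination}\label{sec:coord}
A coordinator that knows all costs may assign strategies directly, without following an improvement path. We now show that this does not permit a much smaller margin. Throughout the section the weights are $1$ and $\nu=1$.

Our lower bounds use a \emph{chain} of MUs $1,\dots,\ell+N$. The first $\ell$ are \emph{heads}, and the other $N$ are \emph{followers}. There are two resources $(t,0)$ and $(t,1)$ for each follower $t$. Every MU has two strategies, named $0$ and $1$. Strategy $s$ of MU $t$ contains $(u,1-s)$ for all followers $u$ with $t<u\le t+\ell$. If $t$ is a follower, it also contains $(t,s)$, and her cost is the load of $(t,s)$. The costs of the heads will be specified later.

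\begin{lemma}\label{lem:chain}
(i) If $\alpha<\ell+1$ and all heads play $s$ in an $\alpha$-NE, then all followers play $s$.

(ii) If $\ell\ge2$ and $\alpha\ge\ell/2$, then for every $y\in\{0,\dots,N\}$ the chain has a profile in which exactly $y$ followers play $1$ and no follower has an $\alpha$-improvement step.
\end{lemma}
\begin{proof}
A follower that disagrees with $j$ of her $\ell$ predecessors pays $1+j$, and would pay $1+\ell-j$ after a switch. For $j=\ell$ the ratio is $\ell+1$, so (i) follows by induction. For $j<\ell$ the ratio is at most $\ell/2$.

For (ii), let the strategies alternate along the heads and the first $L$ followers, and let the remaining followers play a common strategy $s$. No follower disagrees with all her predecessors. Increasing $L$ by one changes $y$ by at most one. For $L=0$ we have $y=sN$, and for $L=N$ the profile does not depend on $s$. Hence every value of $y$ occurs.
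\end{proof}

\subsection{Computing an Equilibrium}
We reduce from \textsc{Pure-Circuit}, which is PPAD-complete by~\cite[Theorem~2.1]{DFHM}. An instance consists of a set $V$ of nodes and a set of gates, each on three distinct nodes, such that every node is an output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to the following conditions.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}

\begin{theorem}\label{thm:ppad}
Fix $h\ge4$ and $1<\alpha<h-1$. Finding an $\alpha$-NE of an $(h,1)$-game is PPAD-hard, even for games with unit weights, linear costs and two strategies per MU in which an $\alpha$-NE is guaranteed to exist.
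\end{theorem}
\begin{proof}
Let $\ell=\max\{2,\lfloor\alpha\rfloor\}$, so that $\ell\le h-2$ and $\ell/2\le\alpha<\ell+1$. Given an instance of \textsc{Pure-Circuit}, put
\begin{gather*}
D=2\ell|V|,\qquad \Theta=h(D+3)\lceil\alpha/(\alpha-1)\rceil,\\
\Theta'=2h^2\Theta,\qquad N=h\Theta'.
\end{gather*}
Let $\Theta_v=\Theta'$ if node $v$ is the second output of a PURIFY gate, and $\Theta_v=\Theta$ otherwise.

For each node $v$ we create a chain and a resource $z_v$, which we add to strategy $1$ of every follower of the chain. Consider the gate with output $v$. Let $s_v=1$ if it is a NOR gate and $s_v=0$ otherwise. To strategy $s_v$ of each head of $v$ we add the resources $z_u$ of the inputs $u$ of the gate, and her cost on this strategy is the sum of their loads. Her other strategy costs $\Theta_v$, which we realize as a linear cost on a private resource. Every strategy has at most $\ell+2\le h$ resources, and the game has polynomial size.

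Let $y_v$ be the number of followers of $v$ that play $1$, and let $Y_v$ be the sum of $y_u$ over the inputs of the gate with output $v$. Strategy $s_v$ costs a head of $v$ between $Y_v$ and $Y_v+D$. By $\alpha<h$ and Lemma~\ref{lem:chain}(i), every $\alpha$-NE satisfies
\begin{align}
Y_v+D\le\Theta_v/h\ &\Longrightarrow\ y_v=s_vN,\label{eq:low}\\
Y_v\ge h\Theta_v\ &\Longrightarrow\ y_v=(1-s_v)N.\label{eq:high}
\end{align}
Assign $0$ to $v$ if $y_v=0$, assign $1$ if $y_v=N$, and assign $\bot$ otherwise. If all inputs of a gate are $0$, then~\eqref{eq:low} applies to its outputs. If some input is $1$, then~\eqref{eq:high} applies. For a PURIFY gate with input $u$, either $y_u\ge h\Theta$ and~\eqref{eq:high} applies to the first output, or $y_u+D\le2h\Theta=\Theta'/h$ and~\eqref{eq:low} applies to the second. The assignment is therefore a solution.

It remains to show that an $\alpha$-NE exists. Define a continuous map from $[0,N]^V$ to itself as follows. At a point $y$, its coordinate $v$ is $s_vN$ if $Y_v\le\Theta_v$, is $(1-s_v)N$ if $Y_v\ge\Theta_v+1$, and interpolates linearly in between. By Brouwer's theorem there is a fixed point $y^*$, with input sums $Y_v^*$. Let the whole chain of $v$ play $s_v$ if $Y_v^*\le\Theta_v$, and $1-s_v$ if $Y_v^*\ge\Theta_v+1$. Otherwise use the profile of Lemma~\ref{lem:chain}(ii) for $\lfloor y_v^*\rfloor$.

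No follower has an $\alpha$-improvement step. For a head of $v$, strategy $s_v$ costs between $Y_v^*-2$ and $Y_v^*+D$. If she plays it, then $Y_v^*\le\Theta_v+1$, and she pays at most $\Theta_v+1+D\le\alpha\Theta_v$. If she does not, then $Y_v^*\ge\Theta_v$, and she would pay at least $\Theta_v-2\ge\Theta_v/\alpha$. The profile is thus an $\alpha$-NE.
\end{proof}

By contrast, Corollary~\ref{cor:time} yields an $\alpha$-NE in polynomial time for every fixed $\alpha>\theta_h$, and $\theta_h/(h-1)\to\ee$.

\subsection{Maintaining an Equilibrium}
Suppose now that an $\alpha$-NE must be in place after every arrival and departure. Unlimited computing power does not help to keep the number of switches small.

\begin{proposition}\label{prop:recourse}
Fix $h\ge2$ and $\alpha<h$, or $h=1$ and $\alpha<\sqrt2$. There are $(h,1)$-games with unit weights and arbitrarily long sequences of arrivals and departures, with at most $K$ MUs present, on which maintaining an $\alpha$-NE takes $\Omega(K)$ changes of strategy per arrival or departure.
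\end{proposition}
\begin{proof}
For $h\ge2$, take a chain with $\ell=h-1$ and $N=K-\ell$ whose heads have only strategy $s$. Replace them by heads that have only strategy $1-s$. By Lemma~\ref{lem:chain}(i), these $2\ell$ events force all $N$ followers to change, and they can be repeated.

For $h=1$, let MU $t\in\{1,\dots,K-1\}$ choose between resource $t$ at cost $n_t$ and resource $t+1$ at cost $\sqrt2$. In an $\alpha$-NE she uses resource $t$ if and only if nobody else does. Every arrival and every departure of one further MU that can use only resource $1$ thus moves all the others.
\end{proof}

For $h=1$ the bound $\sqrt2$ is sharp. The only coordination needed is to let the system settle between events, as is assumed in~\cite{JD16}.

\begin{theorem}\label{thm:settle}
Consider a history of a $(1,1)$-game with unit weights and $\alpha>\sqrt2$. Suppose that MUs arrive and depart only when the system is in an $\alpha$-NE, and that initial strategies and steps are best replies. If there are $T$ arrivals and at most $K$ MUs are present at a time, then there are at most $T(2+\ln K)/\ln(\alpha/\sqrt2)$ steps.
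\end{theorem}
\begin{proof}
Treat local computing as a private resource. Write $c_{k,i}(n)$ for the cost of MU $k$ on resource $i$, with $c_{k,i}(0)=c_{k,i}(1)$. By~\eqref{eq:degree}, $c_{k,i}(n)\le c_{k,i}(n+1)\le2c_{k,i}(n)$. Let $x$ be the loads just before the latest arrival or departure. At that moment every MU $k$, with her resource $i$, satisfies
\begin{equation}\label{eq:inv}
c_{k,i}(x_i)\le\alpha\,c_{k,j}(x_j+1)\quad\text{for all her options }j.
\end{equation}
We claim that~\eqref{eq:inv} persists, and that the loads differ from $x$ by one unit on one resource.

After an arrival there is one extra unit, on some resource $i$. By~\eqref{eq:inv} only an MU on $i$ can make a step. She moves to a resource $j$ that minimizes $c_{k,j}(x_j+1)$, so she satisfies~\eqref{eq:inv} there, as the arriving MU does. The extra unit moves to $j$, and
\begin{equation}\label{eq:push}
\alpha\,c_{k,j}(x_j+1)<c_{k,i}(x_i+1).
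\end{equation}
After a departure one unit is missing, on some resource $j$. By~\eqref{eq:inv} every step leads from some resource $i$ to $j$, with
\begin{equation}\label{eq:pull}
\alpha\,c_{k,j}(x_j)<c_{k,i}(x_i).
\end{equation}
This preserves~\eqref{eq:inv}, and the missing unit moves to $i$. The claim follows.

For MU $k$ on resource $i$ let
\[
\phi_k=\ln\frac{\sqrt{c_{k,i}(x_i)\,c_{k,i}(x_i+1)}}{\min_jc_{k,j}(1)}\ge0 .
\]
Each of~\eqref{eq:push} and~\eqref{eq:pull} implies that the step lowers $\sum_k\phi_k$ by at least $\ln(\alpha/\sqrt2)$. An arriving MU adds at most $\ln K$ to this sum. When $x$ is next updated, one entry $x_i$ grows by one. This raises $x_i+1$ terms by at most $1/\max\{1,x_i\}$ each, and so adds at most $2$. A departure and the following update of $x$ do not raise the sum. The sum starts at zero, which proves the theorem.
\end{proof}

\section{Price of Anarchy}\label{sec:poa}
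Finally, we bound the inefficiency of the profiles that the MUs reach. Multiplying all costs of one MU by a constant does not change her behavior. We therefore compare profiles by the weighted geometric mean of the costs, for which such constants cancel. This objective was used for load balancing in~\cite{BMMV}.

\begin{proposition}
Let $\bd$ be an $\alpha$-NE and $\bd^*$ any profile of an $(h,\nu)$-game with total weight $W$. Then
\[
\prod_k\Big(\frac{C_k(\bd)}{C_k(\bd^*)}\Big)^{w_k/W}\le\alpha(h+1)^\nu .
\]
\end{proposition}
\begin{proof}
Let $\lambda_k=1+\sum_{j\in d_k^*}n_j(\bd)/n_j(\bd^*)$. If MU $k$ deviates to $d_k^*$, the load of each $j\in d_k^*$ is at most $n_j(\bd)+w_k\le\lambda_kn_j(\bd^*)$. Hence $C_k(\bd)\le\alpha\lambda_k^\nu C_k(\bd^*)$. Moreover,
\[
\sum_kw_k\lambda_k\le W+\sum_jn_j(\bd)\le(h+1)W.
\]
The inequality of weighted arithmetic and geometric means completes the proof.
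\end{proof}

\section{Related Work}\label{sec:related}
Convergence results for offloading games usually rest on a potential function, as in the models with one and with several wireless channels in~\cite{Chen15,Chen16}. The starting point of our work is the cycle found in~\cite{JD16} for a non-elastic cloud. The algorithm of~\cite{JD16} computes an exact equilibrium of that particular game. Our equilibria are approximate, but they are reached without coordination in every $(h,\nu)$-game. Hysteresis was proposed in~\cite{AKWC} to remove cycles from a game of radio access selection with two classes of throughput models, in which each user selects one base station.

Congestion games with player-specific costs were introduced in~\cite{Mil96}, which proved that pure equilibria exist for unit weights and single resources, that improvement paths may cycle, and that equilibria may fail to exist with weights. Following one extra unit of load, as we do in Theorem~\ref{thm:settle}, goes back to that existence proof. Existence for unit weights extends to matroids~\cite{ARV}, but not to general networks~\cite{Mil06}. The convergence time of best replies on single resources was studied in~\cite{AR}. For unit weights and player-specific linear costs on parallel links, \cite{GMT} gave a potential function, and showed that several generalizations have none. Our use of logarithms of costs follows the multiplicative form of that potential.

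Approximate equilibria have mostly been studied for resource costs that are common to all players. Approximate improvement dynamics converge quickly in symmetric games with bounded jumps~\cite{CS}, but in general games they can take exponentially long, and computing an approximate equilibrium is PLS-complete~\cite{SV}. For polynomial costs, constant factors are achieved in polynomial time by carefully scheduled steps~\cite{CFGS}.

Closest to Theorem~\ref{thm:upper} are the approximate potential functions for weighted games with common polynomial costs of degree $\nu$, which give the margins $\nu+1$~\cite{HKS} and $\nu$~\cite{CF} for strategies of any size. Nonexistence results for these games appear in~\cite{CGGPW}. Those potentials are built from the common cost functions, and Theorem~\ref{thm:exact} shows that with user-specific costs no margin independent of $h$ exists. We are not aware of an earlier determination of the convergence margin for user-specific affine costs, even for $h=1$ and unit weights.

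\section{Conclusion}\label{sec:conclusion}
We have studied selfish offloading by users that switch only for a gain of more than a factor $\alpha$. For strategies of at most $h$ resources and costs of degree at most $\nu$, convergence is guaranteed exactly when $\alpha\ge\theta_h^\nu$. Above this margin, best replies of equally weighted users lead to an amortized logarithmic number of switches per arrival, in any order of events. For linear costs, equal weights and $h\ge4$, no polynomial time algorithm improves the margin by more than a constant factor unless PPAD is tractable. Three questions remain open: the complexity of computing an $\alpha$-NE between $h-1$ and $\theta_h$, the critical margin for a single cloud, and polynomial time computation when the weights differ exponentially.

\end{document}
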